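# Denoising Signals of Unknown Local Structure from Incomplete and Corrupted Observations: Oracle Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal on $\mathbb Z^d$ is well-filtered if it is locally reproduced, up to $\theta/\sqrt N$, by an unknown time-invariant filter with $N$ coefficients and $\ell_2$-norm at most $\rho/\sqrt N$. Juditsky and Nemirovski estimated such a signal at a point, assuming that every nearby site is observed in Gaussian noise. We answer two questions:

- Is the estimation still possible when almost all observations are missing, the noise has no moments, and some values are chosen by an adversary?
- What is the best accuracy in this situation?

From about $n$ random observations, $m$ of them corrupted, our polynomial-time estimator attains the error
$$\rho\theta/\sqrt N+\sigma\rho^2\big(\sqrt{\ln N/n}+m/n\big),$$
up to a remainder that halves with each iteration. For noise of finite variance, it suffices that $n$ exceed $\rho^2(m+1)$ by logarithmic factors. Lower bounds show that this requirement is optimal up to those factors, and that both noise terms are optimal up to constants when $\rho\le N^{1/4-\epsilon}$.

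## 1. Introduction

We wish to recover the value $s_t$ of a complex field $s$ on $\mathbb Z^d$ from observations $y_\tau=s_\tau+e_\tau$ with noise level $\sigma$. Following Juditsky and Nemirovski [13], we do not prescribe a set of signals. We assume only that some filter with $N=(2T+1)^d$ coefficients, the *oracle*, has $\ell_2$-norm at most $\rho/\sqrt N$ and bias at most $\theta/\sqrt N$ near $t$. The main theorem of [13] gives an efficiently computable estimate with root mean square error at most
$$C(d)\,\frac{\rho^3\theta+\sigma\rho^4\sqrt{\ln N}}{\sqrt N}.\tag{1}$$

Later work concentrated on the power of $\rho$ for $d=1$. A lower bound of order $\sigma\rho^2\sqrt{\ln N/N}$ is proved in [10]. The least-squares filters of [18, 11] reduce the factor $\rho^4\sqrt{\ln N}$ to $\rho^3+\rho^2\sqrt{\ln N}$, provided that the signal is also close to a shift-invariant subspace of small dimension. For signals in such a subspace, [17] gives nearly minimax bounds on the $\ell_2$-loss. All these methods convolve the data with a fitted filter, and their guarantees concern complete Gaussian observations.

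Incomplete or corrupted data have been studied under more specific models. For sums of a few exponentials, [6, 8, 4] allow outliers under separation or incoherence conditions. The algorithms of [5, 3] need no separation and tolerate noise of small energy, and those of [3] use a nearly linear number of samples. Contaminated observations of a signal from a known convex set are treated in [1]. These models do not cover well-filtered signals, which need not be close to a short sum of exponentials.

This leads to the following question.

> **(?)** *Suppose that a good filter exists, but we do not know it, and could not apply it anyway because most of its inputs are missing and some are false. Can $s_t$ still be recovered at a nearly parametric rate?*

Theorem 4 gives a positive answer, and Theorem 5 shows that its rate is the right one. The estimator alternates two operations. The first turns the current estimate and the available data into a complete field of pseudo-observations. The second is an adaptive filter that is stable under arbitrary perturbations which are small in a weak Fourier norm. Under the exact hypotheses of [13], one application of this filter already divides (1) by $\rho^2$.

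Several ingredients come from earlier work. Squaring a filter and fitting it by a Fourier norm of the residual are the devices of [13]. Bounding the transfer function, and obtaining such a bound by averaging the rows of a projector, are ideas of Ostrovskii [17] for shift-invariant subspaces; Lemma 8 adapts them to an arbitrary oracle. Clipping residuals goes back to Huber [12], and its use with pseudo-observations appears in [16]. The outer loop resembles iterative thresholding [2], and the choice of the clipping level resembles Lepski's rule [14].

Section 2 describes the model. Section 3 contains the algorithms and the upper and lower bounds, and Section 4 gives an example. The proofs are in the appendix.

## 2. Problem statement

We use the following notation.

- $|\tau|=\max_j|\tau_j|$ and $D_R=\{\tau\in\mathbb Z^d:|\tau|\le R\}$. A *box* is a product of integer intervals. Its *side* is the largest cardinality of these intervals.
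- A *filter of order at most $R$* is a field $\phi$ supported on $D_R$. It acts by $(\phi*x)_\tau=\sum_u\phi_ux_{\tau-u}$ and has the transfer function $\phi(\omega)=\sum_u\phi_ue^{-i\omega\cdot u}$. Products of filters are convolutions, and $1$ is the identity filter.
- $|\cdot|_1$ and $|\cdot|_2$ are the usual norms. Unless stated otherwise, $C$ and $c$ are positive constants depending only on $d$, which may change from line to line.
- $T\ge1$ is an integer, $N=(2T+1)^d$, and $1\le\rho\le\sqrt N$. The identity filter has $\rho=\sqrt N$, so larger values are of no interest.

### 2.1. Signals

**Definition 1** ([13]). A deterministic or random field $s$ belongs to $\mathbf S^t_L(\theta,\rho,T)$ if some deterministic filter $q$ of order at most $T$ satisfies
$$|q|_2\le\rho/\sqrt N,\qquad \mathbb E|s_\tau-(q*s)_\tau|^2\le\theta^2/N\quad\text{for }|\tau-t|\le L .$$
It belongs to $\mathbf F^t_L(\theta,\rho)$, and is called *well-filtered*, if this holds for every order $T=0,\dots,L$.

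### 2.2. Observations

Each site belongs to the observed set $\Omega$ independently with probability $p\in(0,1]$. We put $n=pN$. We see $\Omega$ and
$$y_\tau=s_\tau+e_\tau+o_\tau,\qquad\tau\in\Omega .$$
Here $s$, $\Omega$ and the variables $e_\tau$ are independent. Each $e_\tau$ has the same law as $-e_\tau$, and for some $\sigma>0$ and $\beta\ge0$,
$$\mathbb E\min(|e_\tau|^2,\lambda^2)\le\sigma^2+\beta\lambda^2\qquad\text{for all }\lambda>0.\tag{2}$$
The laws are unknown and may depend on $\tau$. Condition (2) holds with $\beta=0$ if $\mathbb E|e_\tau|^2\le\sigma^2$. It also holds whenever $\mathbb P\{|e_\tau|>\sigma\}\le\beta$, so no moments are required. By *Gaussian noise* we mean circular complex Gaussian noise with $\mathbb E|e_\tau|^2=\sigma^2$.

The field of outliers $o$ has at most $m$ nonzero entries in each box of side $2T+1$. Their positions and values are chosen by a possibly randomized adversary who knows $s$, $\Omega$ and $e$.

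### 2.3. Three semi-norms

The following objects depend on $\rho$ and on the *scale* $T$. Let $P$ be the least power of two exceeding $10T$, so that $3N\le P^d\le10^dN$. Put $\Lambda=\frac{2\pi}P\{0,\dots,P-1\}^d$ and
$$H=\Big\{f:\ f_\tau=\sum_{\omega\in\Lambda}c_\omega e^{i\omega\cdot\tau},\ \ |c|_1\le1,\ |c|_2\le1/\rho\Big\}.$$
The grids $\Lambda$ are nested, so $H$ increases with the scale. For a box $D$ of side at most $P$, define
$$\|x\|_D=\min\{R\ge0:\ x=Rf\text{ on }D\text{ for some }f\in H\},$$
$$\langle x\rangle_D=\rho\Big(\frac1N\sum_{\tau\in D}|x_\tau|^2\Big)^{1/2},\qquad
[x]_D=\frac{\rho^2}N\max_{\text{boxes }D'\subset D}\ \max_{f\in H}\Big|\sum_{\tau\in D'}\overline{f_\tau}x_\tau\Big| .$$
We call a filter $\phi$ *tame* if
$$\max_{\omega\in\Lambda}|\phi(\omega)|\le4^d,\qquad\Big(\sum_{\omega\in\Lambda}|\phi(\omega)|^2\Big)^{1/2}\le4^d\rho .$$

## 3. Main result

### 3.1. A stable adaptive filter

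Put $T'=T+\lfloor T/3\rfloor$.

**Algorithm D.** *Given $(\rho,T)$, a box $Q$ of side at most $2T+1$, and a field $z$ on $Q+D_{4T}$, find a solution $a$ of*
$$\min\big\{[(1-a)*z]_{Q+D_{2T'}}:\ a\text{ is tame, of order at most }T'\big\}.\tag{3}$$
*Return $a^2*z$ on $Q$.*

The objective in (3) is a maximum of $O(N^2)$ support functions of the intersection of an $\ell_1$-ball and an $\ell_2$-ball. Thus (3) is a second-order cone program of size polynomial in $N$.

**Proposition 2.** *Let $s,z$ be any fields, and let $q$ be any filter of order at most $T$ with $|q|_2\le\rho/\sqrt N$. The output of Algorithm D satisfies*
$$\|a^2*z-q*s\|_Q\le C\big([z-s]_{Q+D_{4T}}+\langle s-q*s\rangle_{Q+D_{3T}}\big).$$

**Corollary 3.** *Let $p=1$ and $m=0$, let the noise be Gaussian, and let $s\in\mathbf S^t_{3T}(\theta,\rho,T)$. Algorithm D with $Q=\{t\}$ and $z=y$ gives an estimate $\hat s_t$ with*
$$\big(\mathbb E|\hat s_t-s_t|^2\big)^{1/2}\le C\,\frac{\rho\theta+\sigma\rho^2\sqrt{\ln N}}{\sqrt N}.$$

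The hypotheses, the window and the tuning parameters in this corollary are those of (1).

### 3.2. Incomplete and corrupted observations

Let $\psi_\lambda$ be the projection of $\mathbb C$ onto the disc $\{|w|\le\lambda\}$. Let $\delta=\delta(d)\le10^{-d}/4$ be the positive constant fixed in Section 5.3. The *levels* are the numbers $\lambda_0,2\lambda_0,4\lambda_0,\dots$, where $\lambda_0=2\sigma/\delta$.

Given scales $T_1\le\dots\le T_K$, put $T_0=T_1$ and
$$W_k=t+D_{4(T_{k+1}+\dots+T_K)},\qquad 0\le k\le K,$$
so that $W_K=\{t\}$. Tile $\mathbb Z^d$ by a regular grid of cubes of side $2T_k+1$. The nonempty intersections of the tiles with $W_k$ are the *$k$-cells*.

**Algorithm R.** *Given $(\rho,\sigma,p)$ and the scales, start from $x^0=0$ on $W_0$. For $k=1,\dots,K$, do the following at scale $T_k$.*

1. *On each $(k-1)$-cell $Q$, set $Z_\lambda=p^{-1}\mathbf 1_\Omega\,\psi_\lambda(y-x^{k-1})$. Say that a level $\lambda$ passes if $[Z_\lambda]_Q\le\delta\lambda$. Let $\hat\lambda$ be the least level such that it and all larger levels pass. Set $z^k=x^{k-1}+Z_{\hat\lambda}$ on $Q$.*
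2. *On each $k$-cell, let $x^k$ be the output of Algorithm D applied to $z^k$.*

*Return $\hat s_t=x^K_t$.*

Every level above $\rho^2\max_{Q\cap\Omega}|y-x^{k-1}|/(p\delta)$ passes, so only logarithmically many levels need testing. The algorithm does not use $\theta$, $m$, $\beta$ or the oracle.

**Theorem 4.** *Let $K\ge1$, $\alpha\in(0,1)$ and $\ell=\ln(KN/\alpha)$. Consider either of two cases:*

*(i) $s\in\mathbf F^t_L(\theta,\rho)$ with $L\ge3T$. Take $T_k=\big\lfloor\frac T4\big(\frac1K+\frac1{(K-k+1)^2}\big)\big\rfloor$ and $K_*=K^d$.*

*(ii) $s\in\mathbf S^t_L(\theta,\rho,T)$ with $L\ge(4K-1)T$. Take $T_k=T$ and $K_*=1$.*

*Suppose that, for a sufficiently large constant $C_*=C_*(d)$,*
$$\beta\le1/C_*,\qquad n\ge C_*K_*\,\rho^2\big(m+\ell\ln^3(2\rho\ell)+\beta\rho^2\ell\big).\tag{4}$$
*Put $B^2=\max_{\tau\in W_0}\mathbb E|s_\tau|^2$. There is an event $\mathcal E$ of probability at least $1-\alpha$, determined by $\Omega$ and $e$, such that Algorithm R satisfies*
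$$\big(\mathbb E\{|\hat s_t-s_t|^2\mathbf 1_{\mathcal E}\}\big)^{1/2}\le C\left[\frac{\rho\theta}{\sqrt N}+\sigma\rho^2\Big(\sqrt{\frac\ell n}+\frac mn\Big)+2^{-K}\rho B\right].\tag{5}$$
*Moreover, on $\mathcal E$ the right-hand side bounds $|\hat s_t-s_t|$ simultaneously for all deterministic signals in the class and all admissible outliers.*

*Comments.* In case (i), the estimate uses only observations in $t+D_{3T}$, whatever the value of $K$. Case (ii) requires an oracle of just one order, but uses the window $t+D_{4KT}$.

If $B/\sigma$ is at most polynomial in $N$, then $K=O(\ln N)$ rounds make the last term of (5) negligible. For noise of finite variance, (4) then asks for $\rho^2(m+1)$ observations, up to logarithmic factors, where (1) requires $(8T+1)^d$. For noise without moments, the additional term in (4) asks that $\rho^2\sqrt{\beta K_*\ell/n}$ be small.

If $s$ is deterministic and a bound $B$ is known, we may project $\hat s_t$ onto the disc of radius $B$. The indicator in (5) can then be dropped, at the cost of an additional term $2B\sqrt\alpha$.

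### 3.3. Lower bounds

**Theorem 5.** *Let the noise be Gaussian. In (a) and (b), $\hat s_t$ is any estimate based on the observations in $t+D_{4T}$. In (c), it may use those in $t+D_{4KT}$.*

*(a) Let $\rho^4\le N$ and $n\ge\ln N$. Even without outliers, there is a deterministic $s\in\mathbf F^t_\infty(0,\rho)$, bounded by $\sigma\rho^2$, such that*
$$\mathbb P\Big\{|\hat s_t-s_t|\ge c\,\sigma\rho^2\sqrt{\ln(N/\rho^4)/n}\Big\}\ge1/4 .$$

*(b) Let $A>0$ satisfy $\min(A/\sigma,1)\le c\rho^2(m+1)/n$. There are a deterministic $s\in\mathbf F^t_\infty(0,\rho)$, bounded by $A$, and an adversary such that $\mathbb P\{|\hat s_t-s_t|\ge A/2\}\ge1/4$.*

*(c) Let $m\ge8K+1$ and $B>0$. There are a deterministic $s\in\mathbf S^t_\infty(0,\rho,T)$, bounded by $B$ on the window, and an adversary such that*
$$\mathbb P\big\{|\hat s_t-s_t|\ge\tfrac12B(\rho^2/N)^{2K}\big\}\ge1/2 .$$

When $n\le c\rho^2(m+1)$, part (b) allows every $A$, so no useful estimate exists. Hence, for $\beta=0$ and logarithmic $K$, condition (4) is necessary up to logarithmic factors. Part (c) shows that in case (ii) a remainder proportional to $B$ is unavoidable, and that it cannot decay faster than geometrically in $K$.

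**Corollary 6.** *Fix $\epsilon\in(0,1/4)$ and $b\ge1$. Let the noise be Gaussian, and suppose that*
$$\rho\le N^{1/4-\epsilon},\qquad\theta\le\sigma\rho,\qquad n\ge C(d,b)\,\rho^2(\ln N)^d(m+\ln^4N).$$
*Consider the deterministic signals in $\mathbf F^t_{3T}(\theta,\rho)$ bounded by $\sigma N^b$ on $t+D_{4T}$, and estimates based on this window. Then, with constants depending only on $d,b,\epsilon$,*
$$\inf_{\hat s_t}\ \sup_{s,\ \mathrm{adversary}}\big(\mathbb E|\hat s_t-s_t|^2\big)^{1/2}\asymp\sigma\rho^2\Big(\sqrt{\frac{\ln N}n}+\frac mn\Big).$$

The condition $\theta\le\sigma\rho$ says that the bound on the oracle's bias does not exceed the bound on its stochastic error. We do not claim optimality of the term $\rho\theta/\sqrt N$ for large $\theta$, of the logarithms and the $\beta$-term in (4), or of the dependence on $B$ in case (i).

## 4. An example: modulated harmonic fields

A field is *discrete harmonic* if its value at each site is the mean of its $2d$ neighbours. We use three facts from [13, Section 4]:

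- A field that is discrete harmonic in the interior of $t+D_R$ belongs to $\mathbf F^t_{\lfloor cR\rfloor}(0,C)$.
- Multiplication by $e^{i\omega\cdot\tau}$, $\omega\in\mathbb R^d$, preserves $\mathbf F^t_L(\theta,\rho)$.
- A sum of $J$ fields from $\mathbf F^t_L(0,\rho)$ belongs to $\mathbf F^t_{\lfloor L/2\rfloor}\big(0,(2J-1)^{d/2}(2\rho)^J\big)$.

Let $s_\tau=\sum_{j\le J}e^{i\omega_j\cdot\tau}f^j_\tau$, with unknown frequencies and unknown deterministic fields $f^j$ that are harmonic on $t+D_{CT}$. Case (i) of Theorem 4 applies with $\theta=0$ and $\rho=C(d,J)$. For $\beta=0$ and $n\ge C(d,J)K^d(m+\ell\ln^3(2\ell))$, it gives, with probability at least $1-\alpha$,
$$|\hat s_t-s_t|\le C(d,J)\big[\sigma(\sqrt{\ell/n}+m/n)+2^{-K}B\big].$$
Even with known frequencies, these signals form a space of dimension of order $T^{d-1}$. For $d\ge2$, the number of observations can therefore be far smaller than the number of parameters.

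## 5. Appendix

### 5.1. Preliminaries

Let $D$ be a box of side at most $P$. For $f\in H$ we have $|f_\tau|\le1$ and, by Parseval's identity, $\langle f\rangle_D^2\le10^d$. Consequently,
$$\max_{\tau\in D}|x_\tau|\le\|x\|_D,\qquad[x]_D\le10^{d/2}\langle x\rangle_D,\tag{6}$$
$$[x]_D\le\frac{\rho^2}N\max_{\text{boxes }D'\subset D}\ \max_{\omega\in\Lambda}\Big|\sum_{\tau\in D'}x_\tau e^{-i\omega\cdot\tau}\Big|\le\frac{\rho^2}N\sum_{\tau\in D}|x_\tau|.\tag{7}$$
All three semi-norms increase with $D$. If disjoint boxes $Q_i$ cover $D$, then $[x]_D\le\sum_i[x]_{Q_i}$.

**Lemma 7.** *Let $\phi$ be tame, of order at most $j$, and let $D^+=D+D_j$ have side at most $P$. Then*
$$\|\phi*x\|_D\le C\langle x\rangle_{D^+},\qquad\langle\phi*x\rangle_D\le C[x]_{D^+}\le C\langle x\rangle_{D^+}.$$

*Proof.* Put $c_\omega=P^{-d}\sum_{\tau\in D^+}x_\tau e^{-i\omega\cdot\tau}$ and $b_\omega=\phi(\omega)c_\omega$. Then $\phi*x=\sum_\omega b_\omega e^{i\omega\cdot\tau}$ on $D$, and $\rho|c|_2\le\langle x\rangle_{D^+}$. Tameness gives $|b|_1\le4^d\rho|c|_2$ and $|b|_2\le4^d|c|_2$, which proves the first inequality.

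For the second, assume $b\ne0$ and set $c'_\omega=b_\omega\overline{\phi(\omega)}/(4^d\rho|b|_2)$. Then $|c'|_1\le1$ and $|c'|_2\le1/\rho$, so $c'$ defines some $f\in H$. We have
$$\rho|b|_2=4^d\rho^2\sum_\omega\overline{c'_\omega}c_\omega=4^d\rho^2P^{-d}\sum_{\tau\in D^+}\overline{f_\tau}x_\tau\le4^d[x]_{D^+}.$$
It remains to use $\langle\phi*x\rangle_D\le10^{d/2}\rho|b|_2$ and (6). ∎

### 5.2. Proofs of Proposition 2 and Corollary 3

**1°.** We first replace the oracle by a tame filter. Let $M=\lfloor T/3\rfloor$.

**Lemma 8.** *There is a filter $g$ of order at most $M$ such that both $1-g$ and $r=1-g(1-q)$ are tame.*

*Proof.* Let $I=\{0,\dots,M\}^d$ and $I'=I+D_T$, so that $|I'|\le7^d|I|$. To a matrix $Y$ with rows indexed by $I$ and columns by $I$ or $I'$, associate the filter with transfer function
$$\phi_Y(\omega)=|I|^{-1}\sum_{\tau,\tau'}Y_{\tau\tau'}e^{-i\omega\cdot(\tau-\tau')},\qquad\omega\in\mathbb R^d.$$
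Each coefficient of $\phi_Y$ is $|I|^{-1}$ times a sum of at most $|I|$ entries of $Y$, and each entry occurs once. In terms of the Frobenius and operator norms, we therefore have
$$|\phi_Y|_2^2\le\|Y\|_{\rm F}^2/|I|,\qquad|\phi_Y(\omega)|\le7^{d/2}\|Y\|_{\rm op}.\tag{8}$$

Consider the $I\times I'$ matrices $J_{\tau\tau'}=\mathbf 1\{\tau=\tau'\}$ and $A_{\tau\tau'}=q_{\tau-\tau'}$. Note that $\|A\|_{\rm F}^2=|I|\,|q|_2^2$. Let $G$ be the spectral projector of $AA^*$ corresponding to the eigenvalues at most $1$, and put
$$X=(\mathrm{Id}-G)J+GA=J-G(J-A).$$
The matrices $(\mathrm{Id}-G)J$ and $GA$ have orthogonal ranges and norms at most $1$. Hence $\|X\|_{\rm op}\le\sqrt2$ and
$$\|\mathrm{Id}-G\|_{\rm F}^2\le\|X\|_{\rm F}^2=\operatorname{rank}(\mathrm{Id}-G)+\|GA\|_{\rm F}^2\le\|A\|_{\rm F}^2 .$$

Take $g=\phi_G$, so that $1-g=\phi_{\mathrm{Id}-G}$. The matrix $J-A$ sends $(e^{i\omega\cdot\tau})_{\tau\in I'}$ to $(1-q(\omega))(e^{i\omega\cdot\tau})_{\tau\in I}$. Thus $\phi_X=1-g(1-q)=r$.

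By (8), both $1-g$ and $r$ have $\ell_2$-norm at most $|q|_2$, and their transfer functions are bounded by $\sqrt2\cdot7^{d/2}\le4^d$. For either filter, Parseval's identity gives $\sum_\Lambda|\phi(\omega)|^2=P^d|\phi|_2^2\le10^d\rho^2$. ∎

**2°.** Write $Q_j=Q+D_j$ and
$$v=s-q*s,\qquad\xi=z-s,\qquad g_0=1-g,\qquad\Delta=[\xi]_{Q_{4T}}+\langle v\rangle_{Q_{3T}}.$$
Note that $2T'+M\le3T$, that $3T'\le4T$, and that $Q_{4T}$ has side at most $P$.

The filter $r$ is feasible in (3), and
$$(1-r)*z=v-g_0*v+\xi-r*\xi .$$
By (6) and Lemma 7, its objective value is at most $C\Delta$. Therefore $u=(1-a)*z$ satisfies
$$[u]_{Q_{2T'}}\le C\Delta.\tag{9}$$

**3°.** Define the filters
$$\Gamma=a^2+r(r+a)(1-a),\qquad w=g_0+(1-g_0)(a^2+ar-r).$$
Expanding and using $1-r=g(1-q)$, we obtain
$$1-\Gamma=(1-r)(1-a)(1+r+a)=(1-q)(1-w).$$
Thus $\Gamma-q=w(1-q)$, and
$$a^2*z-q*s=w*v+\Gamma*\xi-(r^2+ra)*u .$$
We bound the three terms by applying Lemma 7 to one factor at a time.

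- Each monomial of $w$ is a product of one to three tame filters, of total order at most $3T$. Hence $\|w*v\|_Q\le C\langle v\rangle_{Q_{3T}}$.
- Each monomial of $\Gamma$ is a product of two or three tame filters, of total order at most $4T$. Hence $\|\Gamma*\xi\|_Q\le C[\xi]_{Q_{4T}}$.
- In the same way, $\|(r^2+ra)*u\|_Q\le C[u]_{Q_{2T'}}$.

Together with (9), these bounds prove Proposition 2. ∎

**4°.** In the setting of Corollary 3, Proposition 2 and (6) give
$$|\hat s_t-s_t|\le|v_t|+C\langle v\rangle_{t+D_{3T}}+C[e]_{t+D_{4T}}.$$
The first two terms have second moments at most $C\rho^2\theta^2/N$. By (7), $[e]_{t+D_{4T}}$ is at most $\rho^2/N$ times the largest modulus of $CN^3$ centred Gaussian variables, each of variance at most $4^dN\sigma^2$. Its second moment is therefore at most $C\sigma^2\rho^4\ln N/N$. ∎

### 5.3. Proof of Theorem 4

Put $N_k=(2T_k+1)^d$ and $n_k=pN_k$. In both cases the scales are nondecreasing, do not exceed $T$, and satisfy
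$$2T_k+1\le9(2T_{k-1}+1),\qquad N_k\ge\frac N{(12j^2)^d}\ \ (j=K-k+1),\qquad n_k\ge\frac n{12^dK_*}.\tag{10}$$
In case (i), the first inequality holds because consecutive scales, before rounding, differ by a factor at most $4$. The other two follow from $2\lfloor x\rfloor+1\ge x$ and $3T\ge2T+1$. By (4) and (10), $T_k\ge1$ and $N_k\ge\rho^2$.

Until $\delta$ is fixed in step 3°, constants denoted by $C$ do not depend on it. The constant $C_*$ is chosen after $\delta$.

**1°. The event $\mathcal E$.**

**Lemma 9.** *If $C_*$ is large enough in terms of $d$ and $\delta$, the following holds with probability at least $1-\alpha$. For every $k\ge1$, every box $Q\subset W_0$ of side at most $2T_k+1$, all $f,f'\in H$ and all $\lambda\ge\sigma$, we have at scale $T_k$*
$$\frac{\rho^2}{n_k}\Big|\sum_{\tau\in Q}(\mathbf 1_\Omega(\tau)-p)\overline{f_\tau}f'_\tau\Big|\le\delta,\tag{11}$$
$$\frac{\rho^2}{n_k}\sum_{\tau\in Q\cap\Omega,\ |e_\tau|>\lambda_0/2}|f_\tau|^2\le\delta,\tag{12}$$
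$$[p^{-1}\mathbf 1_\Omega\psi_\lambda(e)]_Q\le\nu_k+\zeta_k\lambda,\tag{13}$$
*where $\nu_k=C\sigma\rho^2\sqrt{\ell/n_k}$ and $\zeta_k=C\rho^2\big(\sqrt{\beta\ell/n_k}+\ell/n_k\big)$.*

*Proof.* Fix $k$ and $Q$, and let $u=C\ell$. Put $\kappa=\lceil\rho^2\rceil$. For a Hermitian $\Lambda\times\Lambda$ matrix $Y$, let $\|Y\|_\circ$ be the maximum of $|c^*Yc|$ over unit vectors with at most $2\kappa$ nonzero entries. We use two known results.

- *The Rudelson–Vershynin lemma* ([19, Lemma 3.5]; see also [9, Chapter 12]). Let $\chi_1,\dots,\chi_J\in\mathbb C^\Lambda$, $J\le|\Lambda|$, have entries of modulus at most $1$, and let $\varepsilon_j$ be independent random signs. Then
$$\mathbb E\Big\|\sum_j\varepsilon_j\chi_j\chi_j^*\Big\|_\circ\le C\ln(2\kappa)\sqrt{\kappa\ln|\Lambda|\,\ln(J+2\kappa)}\ \Big\|\sum_j\chi_j\chi_j^*\Big\|_\circ^{1/2}.$$
- *Talagrand's inequality*, in the form given in [15]. Let $\Xi=\sup_c|\sum_jX_{j,c}|$, where $c$ runs over a countable set and the real centred families $(X_{j,c})_c$ are independent. If $|X_{j,c}|\le b$ and $\sum_j\operatorname{Var}X_{j,c}\le V$ for all $c$, then $\Xi\le2\mathbb E\Xi+C(\sqrt{Vu}+bu)$ with probability at least $1-e^{-u}$.

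Let $\chi_\tau=(e^{-i\omega\cdot\tau})_{\omega\in\Lambda}$ for $\tau\in Q$. These vectors are orthogonal, with squared norm $P^d\le10^dN_k$. For independent Bernoulli variables $b_\tau$ with means $\pi_\tau\le p$, put
$$\Xi=\Big\|\sum_{\tau\in Q}(b_\tau-\pi_\tau)\chi_\tau\chi_\tau^*\Big\|_\circ .$$
Symmetrize, apply the first result conditionally on $(b_\tau)$, and use the Cauchy–Schwarz and Jensen inequalities. This gives
$$\mathbb E\Xi\le\sqrt{A(\mathbb E\Xi+10^dn_k)},\qquad A=C\rho^2\ell\ln^2(2\rho)\ln(2n_k).$$
Hence $\mathbb E\Xi\le A+\sqrt{10^dAn_k}$. The second result applies with $b=2\kappa$ and $V=2\kappa10^dn_k$. By (4) and (10), the ratios $A/n_k$ and $\kappa u/n_k$ are arbitrarily small when $C_*$ is large. Thus $\Xi\le\delta n_k/8$ with probability at least $1-e^{-u}$.

Each $f\in H$ has the form $f_\tau=\chi_\tau^*c$. Sort the entries of $c$ by decreasing modulus and split them into blocks of size $\kappa$. The $\ell_2$-norms of the blocks sum to at most $|c|_2+|c|_1/\sqrt\kappa\le2/\rho$. Therefore
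$$\frac{\rho^2}{n_k}\Big|\sum_{\tau\in Q}(b_\tau-\pi_\tau)\overline{f_\tau}f'_\tau\Big|\le\frac{4\Xi}{n_k}\le\frac\delta2\qquad\text{for all }f,f'\in H .$$
Taking $b_\tau=\mathbf 1_\Omega(\tau)$ proves (11). For (12), take $b_\tau=\mathbf 1\{\tau\in\Omega,\ |e_\tau|>\lambda_0/2\}$. By (2), $\pi_\tau\le p(\delta^2+\beta)\le2p\delta^2$. So the mean of the left side of (12) is at most $2\cdot10^d\delta^2\le\delta/2$, and (12) follows.

For (13), condition on $\Omega$ and on the pairs $\{e_\tau,-e_\tau\}$. What remains are independent symmetric signs. Write
$$\psi_\lambda(e_\tau)=e_\tau\mathbf 1\{|e_\tau|\le\lambda\}+\lambda\frac{e_\tau}{|e_\tau|}\mathbf 1\{|e_\tau|>\lambda\}.$$
As $\lambda$ varies, this splits $Q\cap\Omega$ in at most $N+1$ ways. Apply Hoeffding's inequality to both parts of each splitting. With probability at least $1-CN^2e^{-u}$, for all $\lambda$ and all $\omega\in\Lambda$,
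$$\Big|\sum_{\tau\in Q\cap\Omega}\psi_\lambda(e_\tau)e^{-i\omega\cdot\tau}\Big|\le C\lambda\sqrt{u\,\Sigma(\lambda)},\qquad\Sigma(\lambda)=\sum_{\tau\in Q\cap\Omega}\min(|e_\tau|^2/\lambda^2,1).$$
By (2), $\mathbb E\Sigma(\lambda)\le n_k(\sigma^2/\lambda^2+\beta)$. Apply Bernstein's inequality at $\lambda=2^i\sigma$ for $0\le i\le N$, and use that $\Sigma$ is nonincreasing. With probability at least $1-(N+1)e^{-u}$,
$$\Sigma(\lambda)\le C(n_k\sigma^2/\lambda^2+\beta n_k+u)\qquad\text{for all }\lambda\ge\sigma .$$
There are at most $K(4K)^dN^2$ pairs $(k,Q)$, and this family is closed under passing to sub-boxes. A union bound and (7) finish the proof. ∎

Let $\mathcal E$ be the event of Lemma 9. In the rest of the proof we work on $\mathcal E$. For large $C_*$, (4) and (10) also give
$$\eta_k:=\zeta_k+2\rho^2m/n_k\le\delta^2 .$$

**2°. The pseudo-observations.** Fix a round $k$ and a $(k-1)$-cell $Q$. All semi-norms in this step are taken on $Q$ at scale $T_k$. Put $C_0=10^d+1$.

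**Lemma 10.** *Suppose that $s-x^{k-1}=h+v$ on $Q$, with $\|h\|\le R$. Put $F=\nu_k+C_0^{1/2}\langle p^{-1/2}\mathbf 1_\Omega v\rangle$. Then*
$$[Z_{\hat\lambda}-h]\le(8+4C_0)\,\delta R+5F+\eta_k\lambda_0 .$$

*Proof.* Since $\psi_\lambda$ is a projection onto a convex set, it is monotone, and both $\psi_\lambda$ and $\mathrm{Id}-\psi_\lambda$ are $1$-Lipschitz. By (11),
$$\frac{\rho^2}{n_k}\sum_{\tau\in Q\cap\Omega}|f_\tau|^2\le C_0\qquad\text{for }f\in H.\tag{14}$$
For a level $\lambda$, set $Y_\lambda=p^{-1}\mathbf 1_\Omega(\psi_\lambda(h+e)-\psi_\lambda(e))$. On $\Omega$ we have $y-x^{k-1}=h+v+e+o$, so $Z_\lambda-Y_\lambda$ equals $p^{-1}\mathbf 1_\Omega$ times
$$\{\psi_\lambda(h+v+e+o)-\psi_\lambda(h+v+e)\}+\{\psi_\lambda(h+v+e)-\psi_\lambda(h+e)\}+\psi_\lambda(e).$$
The first difference has at most $m$ nonzero entries, each of modulus at most $2\lambda$, and we use (7). The second is bounded entrywise by $|v|$, and we use (14) and the Cauchy–Schwarz inequality. The last term is covered by (13). The field $Y_\lambda$ itself is treated like the second difference. We obtain
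$$[Z_\lambda-Y_\lambda]\le F+\eta_k\lambda,\qquad[Y_\lambda]\le C_0R.\tag{15}$$
Hence every level $\lambda\ge2(C_0R+F)/\delta$ passes. It follows that $\hat\lambda\le\lambda_0+4(C_0R+F)/\delta$, and
$$\eta_k\hat\lambda\le\eta_k\lambda_0+4\delta(C_0R+F).\tag{16}$$

Next we bound the loss caused by clipping. Let
$$I_\lambda=\{\tau\in Q\cap\Omega:\ |e_\tau|\le\lambda/2<|h_\tau|\}.$$
The quantity $|\psi_\lambda(h_\tau+e_\tau)-\psi_\lambda(e_\tau)-h_\tau|$ is at most $|h_\tau|$. It vanishes if both $|e_\tau|$ and $|h_\tau|$ are at most $\lambda/2$. Use (11) for $p^{-1}\mathbf 1_\Omega h-h$, and use (12) with the Cauchy–Schwarz inequality for the sites where $|e_\tau|>\lambda/2$. This gives
$$[Y_\lambda-h]\le2\delta R+\frac{\rho^2}{n_k}\sum_{\tau\in I_\lambda}|h_\tau| .$$

By monotonicity of $\psi_\lambda$, the function
$$\gamma\mapsto\operatorname{Re}\,\overline{h_\tau}\big(\psi_\lambda(e_\tau+\gamma h_\tau)-\psi_\lambda(e_\tau)\big)$$
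is nondecreasing, and it vanishes at $0$. For $\tau\in I_\lambda$, it equals $\lambda|h_\tau|/2$ at $\gamma=\lambda/(2|h_\tau|)<1$. Summing its values at $\gamma=1$, we get
$$\frac\lambda2\cdot\frac{\rho^2}{n_k}\sum_{\tau\in I_\lambda}|h_\tau|\le\frac{\rho^2}{N_k}\operatorname{Re}\sum_{\tau\in Q}\overline{h_\tau}(Y_\lambda)_\tau\le R\,[Y_\lambda].$$
Thus $[Y_\lambda-h]\le2\delta R+2R[Y_\lambda]/\lambda$.

If $\lambda$ passes and $\lambda\ge F/\delta$, then (15) gives $[Y_\lambda]\le3\delta\lambda$. For every such level, therefore,
$$[Z_\lambda-h]\le8\delta R+F+\eta_k\lambda.\tag{17}$$

If $\hat\lambda\ge F/\delta$, the lemma follows from (16) and (17). Otherwise there is a level $\lambda\in[F/\delta,2F/\delta)$. It exceeds $\hat\lambda$, so it passes, and
$$[Z_{\hat\lambda}-h]\le[Z_{\hat\lambda}]+[Z_\lambda]+[Z_\lambda-h]\le F+2F+(8\delta R+F+2\delta F)\le8\delta R+5F.\qquad∎$$

**3°. Contraction.** For $k\ge1$, let $q^k$ be the oracle of order $T_k$ provided by Definition 1, and let $q^0=0$. Put $v^k=s-q^k*s$. Let $U_0=W_0$ and $U_k=W_k+D_{3T_k}$ for $k\ge1$. Define, at scale $T_k$,
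$$R_k=\max_{k\text{-cells }Q}\|x^k-q^k*s\|_Q,\qquad V_k=\rho\Big(\frac1{N_k}\sum_{\tau\in U_k}(1+p^{-1}\mathbf 1_\Omega(\tau))|v^k_\tau|^2\Big)^{1/2}.$$
In particular, $R_0=0$.

On a $(k-1)$-cell $Q$, apply Lemma 10 with $h=q^{k-1}*s-x^{k-1}$ and $v=v^{k-1}$. Since $H$ increases with the scale, we may take $R=R_{k-1}$. As $z^k-s=Z_{\hat\lambda}-h-v$, the lemma and (6) give
$$[z^k-s]_Q\le C\big(\delta R_{k-1}+V_{k-1}+\delta^{-1}G_k\big),\qquad G_k=\sigma\rho^2\Big(\sqrt{\frac\ell{n_k}}+\frac m{n_k}\Big).$$
For a $k$-cell $Q'$, the box $Q'+D_{4T_k}$ lies in $W_{k-1}$. By (10), it meets at most $C$ of the $(k-1)$-cells. Proposition 2 now yields
$$R_k\le C_1\big(\delta R_{k-1}+V_{k-1}+V_k+\delta^{-1}G_k\big),$$
where $C_1$ depends only on $d$. Fix $\delta=\frac14\min(1/C_1,10^{-d})$. Iterating and using (6), we obtain on $\mathcal E$
$$|\hat s_t-s_t|\le|v^K_t|+C\sum_{k=1}^K4^{-(K-k)}(V_{k-1}+V_k+G_k).\tag{18}$$

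**4°. Summation.** Let $j=K-k+1$. In case (i), all the cubes $U_k$ have radius at most $4\sum_iT_i\le(1+\pi^2/6)T<3T$. In case (ii), $U_k$ has radius $(4j-1)T$ for $k\ge1$, and $U_0$ has radius $4KT$. In both cases $U_k\subset t+D_L$ for $k\ge1$. By (10), $|U_k|\le Cj^{2d}N_k$ for all $k\ge0$.

Since $s$ and $\Omega$ are independent, Definition 1 and (10) give, for $k\ge1$,
$$(\mathbb EV_k^2)^{1/2}\le Cj^{2d}\frac{\rho\theta}{\sqrt N},\qquad G_k\le Cj^{2d}\sigma\rho^2\Big(\sqrt{\frac\ell n}+\frac mn\Big).$$
Similarly, $(\mathbb EV_0^2)^{1/2}\le CK^d\rho B$ and $(\mathbb E|v^K_t|^2)^{1/2}\le C\theta/\sqrt N$. Now (5) follows from (18) and Minkowski's inequality, because $\sum_j4^{-j}j^{2d}\le C$ and $4^{-K}K^d\le C2^{-K}$.

Finally, let $s$ be deterministic. Apply (11) with $f=f'=1/\rho$ to a partition of $U_k$ into at most $2^d|U_k|/N_k$ boxes of side at most $2T_k+1$. This gives $|\Omega\cap U_k|\le Cp|U_k|$ on $\mathcal E$. The bounds on $V_k$ therefore hold at every point of $\mathcal E$. This event depends neither on the signal nor on the outliers, which proves the last assertion. ∎

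### 5.4. Proofs of Theorem 5 and Corollary 6

We may take $t=0$.

**1°. Signals.** Let $k=\max(1,\lfloor2^{-d}\rho^2\rfloor)$, so that $2^{-d-1}\rho^2\le k\le\rho^2$. We claim that every linear combination of at most $k$ harmonics $e^{i\omega\cdot\tau}$ belongs to $\mathbf F^0_\infty(0,\rho)$.

For $k=1$, use the modulated average over a cube. Otherwise, we use an argument from [18, 11]. Fix an order $R\ge0$ and restrict the span of the harmonics to $\{0,\dots,R\}^d$. The orthogonal projector onto this space has a row of squared norm at most $k/(R+1)^d\le\rho^2/(2R+1)^d$. By shift invariance, this row defines a filter of order at most $R$ that reproduces the whole span.

**2°. Part (a).** As in the complete-data bound of [10], we use random sums of harmonics. Let
$$a^2=\frac{\ln(N/\rho^4)}{4\cdot10^dn}\le\frac12,\qquad s^\pm_\tau=\pm a\sigma\sum_{j=1}^ke^{i\omega_j\cdot\tau},$$
where the $\omega_j$ are independent and uniform on $\Lambda$. We allow the estimator all observations in a cube $D\supset D_{4T}$ of side $P$.

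First consider a single harmonic $\pm a\sigma e^{i\omega_1\cdot\tau}$. Let $\mathcal L_\pm$ be the likelihood ratios of the two mixtures with respect to pure noise. Gaussian integration gives
$$\mathbb E_0(\mathcal L_+-\mathcal L_-)^2=2\,\mathbb E(e^X-e^{-X}),\qquad X=2a^2\sum_{\tau\in\Omega\cap D}\cos(\omega\cdot\tau),$$
with $\omega$ uniform on $\Lambda$.

If $\omega\ne0$, there is $\tau_0$ with $e^{i\omega\cdot\tau_0}=-1$, because $P$ is a power of two. Translation by $\tau_0$ modulo $P$ preserves the law of $\Omega\cap D$ and changes the sign of $X$. So only $\omega=0$ contributes, and
$$\mathbb E_0(\mathcal L_+-\mathcal L_-)^2\le2P^{-d}\exp\{pP^d(e^{2a^2}-1)\}\le\frac2{3N}\exp\{4\cdot10^dna^2\}\le\rho^{-4}.$$
The total variation distance between these two mixtures is thus at most $1/(2\rho^2)$.

Now pass from $s^+$ to $s^-$ by changing one sign at a time, conditioning at each step on the other frequencies. The distance between the laws of the data under $s^+$ and $s^-$ is at most $k/(2\rho^2)\le1/2$. Since $s^\pm_0=\pm ka\sigma$, under one of the two priors the error is at least $ka\sigma$ with probability at least $1/4$. The same then holds for some realization of that prior. This proves (a).

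**3°. Part (b).** We use a Dirac comb, as in [7]. Let $u=\lfloor k^{1/d}\rfloor$ and $s=A\mathbf 1_{u\mathbb Z^d}$. This is a combination of $u^d\le k$ harmonics. It is nonzero at no more than $(8T/u+1)^d\le CN/\rho^2$ sites of the window.

Independently at each site, couple the uncorrupted observation of $s$ maximally with an observation $y'_\tau$ of the zero signal. On the support of $s$, the two differ with probability at most $\min(A/\sigma,1)$; elsewhere they coincide. If $c$ is small, the expected number of observed sites in the window where they differ is at most $(m+1)/2$. With probability at least $1/2$ there are at most $m$ such sites, and the adversary then replaces the data by $y'$.

If $\mathbb P\{|\hat s_0(y')|\ge A/2\}\ge1/4$, the claim holds for the zero signal. Otherwise it holds for $s$ with this adversary.

**4°. Part (c).** Let $\gamma=\rho/\sqrt N\le1$. Put $s_\tau=B\gamma^{4K-j}$ at $\tau=(jT,0,\dots,0)$, $j\in\mathbb Z$, and $s_\tau=0$ elsewhere. Then $s_\tau=\gamma s_{\tau+(T,0,\dots,0)}$ for all $\tau$, so $s\in\mathbf S^0_\infty(0,\rho,T)$.

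In the window, $s$ is bounded by $B$ and has $8K+1$ nonzero values. The adversary can cancel all of them, making the data identical to those from the zero signal. Since $s_0=B(\rho^2/N)^{2K}$, part (c) follows. ∎

**5°. Corollary 6.** For the upper bound, apply Theorem 4(i) with $\beta=0$, $K=\lceil(b+1)\log_2N\rceil$ and $\alpha=N^{-2b-1}$. Project the estimate onto the disc of radius $\sigma N^b$. Then $\ell\le C(b)\ln N$, and (4) holds. The last term of (5) and the contribution of the complement of $\mathcal E$ are both at most $C\sigma\rho/\sqrt N$.

For the lower bound, use Theorem 5(a), where $\ln(N/\rho^4)\ge4\epsilon\ln N$, and Theorem 5(b) with $A=c\sigma\rho^2(m+1)/n\le\sigma$. The signals in both parts are bounded by $\sigma N^b$. ∎
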